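# BOUNDARY SMOOTHNESS AND MEAN SQUARE ERROR FOR HISTOGRAMS WITH DATA DEPENDENT CELLS OF EQUAL VOLUME

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider histograms for a non-constant, twice continuously differentiable Radon–Nikodym derivative between the means of two random measures on the unit cube of $\mathbb R^p$, under boundedness and non-degeneracy conditions. The cells have a common volume $h^p$ and diameter $O(h)$, and may depend on the sample. If their rescaled boundaries are bounded in a Hölder norm of order $\alpha>p-1$, no choice with $nh^p$ large improves the mean square rate $n^{-2/(p+2)}$. If $0<\alpha\le p-1$ and the bound is large enough, the rate $n^{-2/(p+1)}$ is attained. For density estimation this rate is optimal among all Borel cells with such volume and diameter. For planar grids whose edges are bent with a small Lipschitz constant $\kappa$, the best exponent exceeds $1/2$ by an amount of order $\kappa^{2/3}$.

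*AMS Subject Classification:* 62G05, 62G20.
*Keywords:* Random measure; Histogram; Data dependent partition; Lower bound.

## 1 – Introduction

Density estimation, regression and several problems for point processes amount to estimating $\varphi=\frac{d\mu}{d\nu}$, where $\nu$ and $\mu$ are the means of two random measures $\xi$ and $\eta$ (Jacob, Oliveira [8]). Oliveira [12] studied histograms whose cells are Borel sets of a common volume $h^p$, and optimized over $h$ to obtain the mean square rate $n^{-2/(p+2)}$. With one derivative no estimator does uniformly better, but with two the minimax rate is $n^{-4/(p+4)}$ (Stone [14]). Since the conditions of [12] fix the volume of the cells and leave their shape free, we ask how much is gained by optimizing the shape after seeing the sample. We keep the estimator, the equal volumes, and the diameters of order $h$ on which the bias expansion of [12] rests.

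Under conditions **(A1)**–**(A3)** below, and for non-constant $\varphi$, the answer depends on the Hölder order $\alpha$ of the rescaled boundaries. If $\alpha>p-1$, the integrated squared error is, with high probability, at least $cn^{-2/(p+2)}$ simultaneously for all partitions with $nh^p$ above a constant (Theorem 3.5). Even knowing $\varphi$ does not help. If $0<\alpha\le p-1$, bending the faces of a cubic grid gives the rate $n^{-2/(p+1)}$ at every point (Theorem 3.1). For density estimation no rougher cells do better (Theorem 3.3).

The norm of the bending may be arbitrarily small, except for Lipschitz curves in the plane. There the size of the norm affects the exponent: a small Lipschitz constant $\kappa$ gives a best exponent between $\frac12+c\kappa^{2/3}$ and $\frac12+C\kappa^{2/3}$ (Theorems 3.1 and 3.6), while a large one gives the minimax exponent $\frac23$.

Consistency for data dependent partitions was studied by Lugosi, Nobel [11]. The closest lower bound we know is that of Tan, Agarwal, Yu [15], who obtain $n^{-2/(p+2)}$ for additive regression on rectangular cells chosen independently of the observations being averaged. Theorem 3.5 needs no such independence, though it does need equal volumes. Xu, Cai, Tan [18] remove independence in a pointwise bound for a univariate tree algorithm, using, as we do, an event that affects all admissible cells. Elongated cells can reduce the bias (Davydov, Kozynenko, Skorokhodov [3]), but our diameter condition excludes them. The gain here comes from cancelling the noise.

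The order $p-1$ is the classical threshold for the uniform central limit theorem over sets with smooth boundaries (Dudley [5]). Moving boundaries to balance mass is related to matching and fair allocation (Ajtai, Komlós, Tusnády [1], Leighton, Shor [10], Hoffman, Holroyd, Peres [7]). From that literature we borrow dyadic transport, the multiscale construction of Shor [13], and the Leighton–Shor bound in the form given by Ding, Wirth [4].

## 2 – Auxiliary results

Let $B=[0,1)^p$, let $\lambda$ be Lebesgue measure, and let $\xi,\eta$ be random measures on $B$ with means $\nu=f\lambda$ and $\mu=\varphi\nu$. Put $\omega=\xi+\eta$ and $\zeta=\eta-\varphi\xi$, so that $\mathrm E\zeta=0$. We write $\zeta(w)$ for $\int w\,d\zeta$. Throughout the paper we assume that, for some $M\ge1$:

- **(A1)** $M^{-1}\le f\le M$, and $\varphi$ is of class $C^2$ with derivatives of orders $0,1,2$ bounded by $M$;
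- **(A2)** $\omega(B)\le M$ a.s., and either $\eta\le M\xi$ a.s. or $\xi=\nu$ a.s.;
- **(A3)** there are functions $M^{-1}\le\sigma^2\le M$ and $|\gamma|\le M$ such that, for Borel sets $A,A'$,
$$\mathrm E[\zeta(A)\zeta(A')]=\int_{A\cap A'}\sigma^2\,d\lambda+\int_{A\times A'}\gamma\,d(\lambda\otimes\lambda).$$

If the three second moment measures satisfy condition **(M)** of [12], this decomposition holds with $\sigma^2=f\,(\varphi^2\gamma_2^{\xi,\xi}-2\varphi\gamma_2^{\xi,\eta}+\gamma_2^{\eta,\eta})$. Thus **(A3)** adds that the variance coefficient found there stays away from zero.

We have $|\zeta|\le M\omega$ and $\omega(|w|)^2\le M\omega(w^2)$. Together with **(A3)** and the Cauchy–Schwarz inequality, this gives, for bounded $w$,

$$\mathrm E[\omega(|w|)^2]\le C\lambda(w^2),\qquad \mathrm E[\zeta(w)^2]\ge c\lambda(w^2)\quad\text{if }\lambda(w\ne0)\le\frac1{2M^2}.\tag{1}$$

Until Lemma 3.2, the positive constants $c,C$ depend only on $p$ and $M$.

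Given an independent sample $(\xi_i,\eta_i)$, $i\le n$, with averages $\overline\xi_n,\overline\eta_n$, put $\Xi=\sum\xi_i$, $\Omega=\sum\omega_i$ and $Z=\sum\zeta_i$. The histogram on a partition $\Pi$ and its error are

$$\varphi_{n,\Pi}=\sum_{I\in\Pi}\frac{\overline\eta_n(I)}{\overline\xi_n(I)}\,\mathbb 1_I,\qquad R_n(\Pi)=\int_B(\varphi_{n,\Pi}-\varphi)^2\,d\lambda,$$

with $0/0=0$. Write $\alpha=k+\beta$, with $k\ge0$ an integer and $0<\beta\le1$. The norm $\|u\|_\alpha$ is the largest of the uniform norms of the derivatives of $u$ of order at most $k$ and the $\beta$-Hölder constants of those of order $k$. We use three families of partitions.

- $\mathcal P(K)$ consists of the Borel partitions of $B$ whose cells have a common volume $h^p$, for some $h$, and diameter at most $Kh$.

- $\mathcal P(\alpha,K)$ consists of those $\Pi\in\mathcal P(K)$ with the following property. For each cell $I$ and some $x\in I$, the set $h^{-1}(I-x)$ is a Boolean combination of at most $K$ subgraphs $\{y_j<u((y_i)_{i\ne j})\}$, or $\{y_j\le u((y_i)_{i\ne j})\}$, with $\|u\|_\alpha\le K$ on $\mathbb R^{p-1}$. For $p=1$ the functions $u$ are constants.

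- For $p\ge2$, $\mathcal G(\alpha,\kappa)$ consists of the *bent grids* defined next.

Divide $B$ into half-open cubes of side $h$, with $1/h$ an integer, and put $d=p-1$. Near an interior face $F$ use coordinates $(y,z)$, in units of $h$, in which $F=[0,1)^d\times\{0\}$. A *profile* is a continuous function $u:\mathbb R^d\to[-\frac18,\frac18]$ that vanishes outside $[\frac14,\frac34]^d$ and has integral zero. Bending $F$ by $u$ adds

$$w_{F,u}=\mathbb 1_{\{0\le z<u(y)\}}-\mathbb 1_{\{u(y)\le z<0\}}$$

to the indicator of the cell below $F$, and subtracts it from that of the cell above. A member of $\mathcal G(\alpha,\kappa)$ is obtained by bending each interior face by a profile with $\|u\|_\alpha\le\kappa$.

The zones $[\frac14,\frac34]^d\times[-\frac18,\frac18]$ of different faces are disjoint. So each cell keeps its volume and contains the central cube of side $h/2$, and $\mathcal G(\alpha,\kappa)\subset\mathcal P(\alpha,2p+\kappa)$.

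We quote two results. The first includes Bernstein's inequality as the case of a single index.

**Theorem 2.1** (Talagrand's inequality; Klein, Rio [9]). *Let $S=\max_w\sum_{i\le n}X_i(w)$, where the $X_i$ are i.i.d. centered vectors with a finite index set, $|X_i(w)|\le b$ and $n\mathrm E[X_1(w)^2]\le V$. For $t>0$, with probability at least $1-2e^{-t}$,*
$$|S-\mathrm ES|\le\tfrac12\mathrm ES+C(\sqrt{Vt}+bt).\qquad\blacksquare$$

For $A\subset\mathbb Z^2$, let $\partial A$ be the set of edges with exactly one end in $A$. Note that $|\partial A|\ge4\sqrt{|A|}$.

**Theorem 2.2** (Ding, Wirth [4], after [10, 16]). *Let $g_v$ be independent standard normal variables and $r\ge7$. With $A$ ranging over the non-empty subsets of $\{1,\dots,r\}^2$,*
$$c(\log r)^{3/4}\le\mathrm E\max_A\frac{\sum_{v\in A}g_v}{|\partial A|}\le C(\log r)^{3/4}.\qquad\blacksquare$$

For connected sets see Theorem 1.6, Proposition 2.2 and equation (11) of [4]. The extension to all sets follows because numerator and denominator are additive over components.

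We also use the Sudakov–Fernique inequality: of two centered Gaussian vectors, one whose increments all have larger variance has the larger expected maximum. The passage to Gaussian vectors is made by a standard smoothing argument (see [2]).

**Lemma 2.3.** *Let $w$ range over at most $e^\ell$ functions with $|w|\le\mathbb 1_Q$, where $\ell\ge1$ and $n\lambda(Q)\le q$. If $G$ is centered Gaussian with the covariance of $Z$, then*
$$|\mathrm E\max Z(w)-\mathrm E\max G(w)|\le Cq^{1/3}\ell^{7/6}.$$

**Proof:** The function $\beta^{-1}\log\sum_we^{\beta x_w}$ is within $\ell/\beta$ of $\max x_w$, and the absolute values of its third derivatives sum to at most $6\beta^2$. Replace the $n$ summands of $Z$ one at a time by independent copies of $G/\sqrt n$. By Taylor's formula, the expectation of this function changes in total by at most

$$n\beta^2\Big(\mathrm E\max|\zeta(w)|^3+\mathrm E\max|G(w)/\sqrt n|^3\Big)\le Cn\beta^2\Big(\lambda(Q)+(\ell\lambda(Q))^{3/2}\Big)\le C\beta^2q\ell^{3/2}.$$

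Take $\beta=q^{-1/3}\ell^{-1/6}$. ∎

**Lemma 2.4.** *Let $p=2$. Divide a rectangle $Q\subset B$ into $r\times r$ congruent pixels $v$, with $r\ge7$ and $n\lambda(v)=q$. Let $A$ range over the non-empty unions of pixels.*

*(a) For $t\ge\log r$, with probability at least $1-Ce^{-t}$,*
$$\max_v\Omega(v)\le C(q+t),\qquad\max_A\frac{|Z(A)|}{|\partial A|}\le C\sqrt{q+t}\,\Big((\log r)^{3/4}+\sqrt t\Big).$$

*(b) If $\lambda(Q)\le1/(2M^2)$ and $C\le r\le2q^{1/20}$, then $\max_AZ(A)/|\partial A|\ge c\sqrt q\,(\log r)^{3/4}$ with probability at least $3/4$.*

**Proof:** Bernstein's inequality and a union bound give the first estimate, and hence $\mathrm E\max_v\Omega(v)\le C(q+\log r)$.

Let $w$ range over the functions $\mathbb 1_A/|\partial A|$. By symmetrization, $\mathrm E\max\pm Z(w)\le C\,\mathrm E\max\sum_ig_i\zeta_i(w)$, with independent standard normal $g_i$. Given the sample, the increments of the last process have variance

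$$\sum_i\zeta_i(w-w')^2\le C\,\Omega\big((w-w')^2\big)\le C\max_v\Omega(v)\sum_v(w_v-w'_v)^2.$$

The Sudakov–Fernique inequality and Theorem 2.2 therefore give $\mathrm E\max\pm Z(w)\le C\sqrt{q+\log r}\,(\log r)^{3/4}$. Since $\mathrm{Var}\,Z(w)\le Cq|A|/|\partial A|^2\le Cq$, Theorem 2.1 proves (a).

For (b), (1) and the same comparison give $\mathrm E\max G(w)\ge c\sqrt q(\log r)^{3/4}$. The error in Lemma 2.3 is at most $Cq^{1/3}r^3\le C\sqrt q$. Apply Theorem 2.1 with $t=\log8$. ∎

The next lemma measures how much noise can be moved across one face. Its proof adapts the multiscale construction of [13] to smooth profiles with integral zero.

**Lemma 2.5.** *Let $p\ge2$ and $\kappa>0$, and let $m=nh^p$ be large enough in terms of $p,M,\kappa$. There is a finite family $\mathcal U$ of profiles with $\|u\|_{p-1}\le\kappa$, depending only on $p,\kappa,m$, such that for each interior face $F$ and each sign*
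$$\max_{u\in\mathcal U}\pm Z(w_{F,u})\ge c\sqrt{\kappa m}\,(\log m)^{3/4}$$
*with probability at least $1-2\exp(-m^{1/30})$. Moreover, for $\alpha<p-1$, $\max_{\mathcal U}\|u\|_\alpha\to0$ as $m\to\infty$.*

**Proof:** Fix a non-zero smooth function $\psi$ with compact support in $(0,1)^d$, $|\psi|\le1$ and $\int\psi=0$. Fix an integer $b\ge2$ with $2/(b^d-1)\le\frac12\int|\psi|$. Put

$$J=\Big\lfloor\frac{\log m}{20d\log b}\Big\rfloor,\qquad\tau=\frac{a\kappa}{\sqrt J},$$

where $a>0$ is a small constant depending on $p$.

For each $J<j\le2J$, divide $[\frac14,\frac34)^d$ into cubes of side $b^{-j}/2$. There are at most $2m^{1/10}$ cubes in all. For such a cube $D$, with volume $|D|$ and lowest corner $y_D$, put $\psi_D(y)=|D|\,\psi(2b^j(y-y_D))$. For an array $\varepsilon$ with entries in $\{-1,0,1\}$ put

$$u_\varepsilon=\tau\sum_D\varepsilon_D\psi_D .$$

Let $\mathcal U$ consist of those $u_\varepsilon$ with $\sup|\nabla^du_\varepsilon|\le\kappa$, where the tensor of $d$-th derivatives carries the Euclidean norm. For large $m$, we have $|u_\varepsilon|\le m^{-1/30}$, and all derivatives of order less than $d$ are $O(b^{-J})$. This proves the claims about norms.

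Call $D$ a *first difference* of $\varepsilon,\varepsilon'$ if the arrays differ at $D$ and agree at every larger cube containing it. First differences are disjoint, and on each of them

$$|u_\varepsilon-u_{\varepsilon'}|\ge\tau|\psi_D|-\frac{2\tau|D|}{b^d-1}.$$

Since $|w_{F,u}-w_{F,u'}|$ is the indicator of the region between the two graphs, (1) gives

$$\mathrm E\big[Z(w_{F,u_\varepsilon}-w_{F,u_{\varepsilon'}})^2\big]\ge cm\tau\sum_{\text{first differences}}|D|^2.\tag{2}$$

Let $\varepsilon^D$ list the entries of $\varepsilon$ at $D$ and at the cubes containing $D$. With independent standard normal variables $g(D,\cdot)$, define $Y_\varepsilon=\sum_D|D|\,g(D,\varepsilon^D)$. Only cubes contained in first differences contribute to $Y_\varepsilon-Y_{\varepsilon'}$, so its variance is at most $4$ times the sum in (2). Consequently

$$\mathrm E\max_{\mathcal U}G(w_{F,u})\ge c\sqrt{m\tau}\;\mathrm E\max_{u_\varepsilon\in\mathcal U}Y_\varepsilon .\tag{3}$$

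We bound the right side by choosing an array from large cubes to small ones. Put

$$s_D=\tau\sum_{D'\supsetneq D}\varepsilon_{D'}\nabla^d\psi_{D'}(y_D).$$

Call $D$ *active* if $|s_{D'}|\le\kappa/2$ for every $D'\supseteq D$. For an active cube choose $\varepsilon_D=\pm1$ to maximize $g(D,\varepsilon^D)$. Otherwise put $\varepsilon_D=0$.

Fix $y$ and let $D_j$ be the cube of level $j$ containing it. Given the earlier levels, the sign at an active cube is uniform. So $X_j=\tau\sum_{J<i\le j}\varepsilon_{D_i}\nabla^d\psi_{D_i}(y)$ is a martingale with increments at most $C\tau$. Also

$$|s_{D_j}-X_{j-1}|\le C\tau\sum_{i<j}b^{i-j}\le C\tau.$$

Considering the last active $D_j$, we find $|\nabla^du_\varepsilon(y)|\le\kappa/2+C\tau\le\kappa$ for large $m$. Hence $u_\varepsilon\in\mathcal U$.

If some $D_j$ is inactive, then $\max_i|X_i|\ge\kappa/4$. By Doob's inequality this has probability at most $CJ\tau^2/\kappa^2=Ca^2\le\frac12$. An active cube contributes $|D|/\sqrt\pi$ to $Y_\varepsilon$ in conditional mean, and an inactive one contributes zero. Thus $\mathrm EY_\varepsilon\ge cJ$, and the right side of (3) is at least $c\sqrt{\kappa m}\,J^{3/4}$.

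Lemma 2.3 transfers this bound to $Z$ with error $Cm^{9/20}$, and the same argument applies to $-Z$. Finally apply Theorem 2.1 with $V=Cm^{29/30}$ and $t=m^{1/30}$, for which $\sqrt{Vt}+t\le C\sqrt m$. ∎

We now determine how much noise has to be moved. A *block* is a cube made of $L^p$ grid cubes $v$. A *flow* assigns a number $\Phi_F$ to each face interior to the block. Its *divergence* at $v$ is the sum over the upper faces of $v$ minus the sum over its lower faces.

**Lemma 2.6.** *Let $p\ge2$, $m=nh^p\ge\log n\ge1$, and let $L\ge8$ be a power of two. For a given block, the following holds with probability at least $1-Cn^{-6}$. For every $\delta\ge0$, every array with $\sum_vz_v=0$ and $|z_v-Z(v)|\le\delta$ is the divergence of a flow with*
$$\max_F|\Phi_F|\le C\Big(L\delta+\sqrt{m\log n}+\mathbb 1_{\{p=2\}}\sqrt m\,(\log L)^{3/4}\Big).$$

**Proof:** An array $x$ with sum zero on a discrete cube of side $r$ is the divergence of a flow bounded by $2r\|x\|_\infty$. Indeed, let $x^{(j)}$ be its average over the first $j$ coordinates. Then $x^{(j-1)}-x^{(j)}$ sums to zero along each line in direction $j$, and its partial sums give the flow in that direction.

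Let $\overline Z$ be the average of the $Z(v)$. The array $z_v-Z(v)+\overline Z$ has sum zero and is bounded by $2\delta$. So it remains to treat $x_v=Z(v)-\overline Z$.

Let $p\ge3$. By Bernstein's inequality, with the stated probability, the average of $Z(v)$ over every dyadic subcube of side $2^i$ is at most $C2^{-ip/2}\sqrt{m\log n}$ in absolute value. Write $x$ as the sum of the differences between consecutive dyadic averages, and apply the first paragraph in each subcube. The resulting flow is bounded by $C\sqrt{m\log n}\sum_i2^{i(1-p/2)}$, and the series converges.

Let $p=2$. Lemma 2.4(a) gives $|Z(A)|\le\Gamma|\partial A|$ for all $A$, with $\Gamma=C\sqrt m((\log L)^{3/4}+\sqrt{\log n})$. In particular $|\overline Z|\le4\Gamma/L$, so $|\sum_Ax_v|\le2\Gamma|\partial A|$.

Let $k(A)$ count the edges of $\partial A$ interior to the block, and suppose $|A|\le L^2/2$. If $A$ contains no full row or column, it meets at most $k(A)$ rows and columns. If it contains a full row, it meets every column and fills at most half of them, so $k(A)\ge L/2$. The case of a full column is symmetric. In all cases $|\partial A|\le9k(A)$.

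Passing to complements, $|\sum_Ax_v|\le18\Gamma k(A)$ for every $A$. By the max-flow min-cut theorem (Gale [6]), this is the condition for $x$ to be the divergence of a flow bounded by $18\Gamma$. ∎

## 3 – The convergence rates

We begin with the construction. The upper bound is pointwise and the lower bounds are integrated, so all of them apply both to the mean integrated error and to the largest pointwise mean square error.

**Theorem 3.1.** *Assume* **(A1)**–**(A3)**, *and let $p\ge2$, $0<\alpha\le p-1$ and $\kappa>0$. There is a measurable rule, depending only on $n,p,\alpha,\kappa,M$, that selects $\Pi_n\in\mathcal G(\alpha,\kappa)$ from the sample so that, for $n\ge n_0(p,\alpha,\kappa,M)$,*
$$\sup_{s\in B}\mathrm E\Big[\big(\varphi_{n,\Pi_n}(s)-\varphi(s)\big)^2\Big]\le Cn^{-\rho},$$
*where, for a constant $c_1=c_1(M)>0$,*
$$\rho=\frac2{p+1}\ \text{ if }(p,\alpha)\ne(2,1),\qquad\rho=\min\Big\{\frac12+c_1\kappa^{2/3},\frac23\Big\}\ \text{ if }(p,\alpha)=(2,1).$$

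**Proof:** It suffices to treat $\alpha=p-1$. For smaller $\alpha$, use the same construction with a large value of $\kappa$, and the last statement of Lemma 2.5.

Put $\theta=1/(p(p+1))$ if $p\ge3$, and $\theta=\min\{c_1\kappa^{2/3},1/6\}$ if $p=2$. Choose powers of two $L$ and $1/h$ within a factor two of $n^\theta$ and $(nL^p)^{1/(p+2)}$, respectively. With $m=nh^p$ and $H=Lh$,

$$h^2\asymp\frac1{mL^p}\asymp n^{-\rho},\qquad m\ge cn^{1/(p+1)},\qquad L^p\le Cm,\qquad H^2\le\frac Cm\le C'h.\tag{4}$$

Divide $B$ into blocks $Q$ of side $H$ and center $x_Q$. On $Q$ put $e(x)=(1,(x-x_Q)/H)$, and let $a_Q$ be the affine function solving

$$\int_Qe\,d\overline\eta_n=\int_Qe\,a_Q\,d\overline\xi_n.$$

If the system is singular, take $a_Q=0$. Define $\widehat Z=n(\overline\eta_n-a_Q\overline\xi_n)$ on each $Q$.

Consider the bent grids in which faces between blocks stay flat and every other face has a profile $tu$, with $u\in\mathcal U$ and $t\in[0,1]$ rational. This family is countable. Let $\Pi_n$ be its first member, in a fixed enumeration, for which $\max_I|\widehat Z(I)|$ is within $1$ of its infimum. We will show that this infimum is bounded with high probability.

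Put $U_Q=|\int_Qe\,dZ|/(mL^p)$. By Bernstein's inequality and union bounds, there is an event of probability at least $1-Cn^{-4}$ on which:

- each grid cube has $\Xi$-mass at most $Cm$, and its central cube has $\Xi$-mass at least $cm$;
- in each block, $(mL^p)^{-1}\int_Qee^{\top}d\Xi$ has least eigenvalue at least $c$, and $U_Q\le C\sqrt{\log n/(mL^p)}$;
- the conclusions of Lemmas 2.5 and 2.6 hold for all faces and blocks.

We work on this event. Subtracting the affine Taylor polynomial of $\varphi$ in the equation for $a_Q$ gives

$$\sup_Q|a_Q-\varphi|\le C(H^2+U_Q).\tag{5}$$

Thus $\widehat Z-Z=(\varphi-a_Q)\Xi$ has total variation at most $\delta=Cm(H^2+U_Q)$ on each grid cube of $Q$. By (4),

$$L\delta\le C\big(L+L^{1-p/2}\sqrt{m\log n}\big)\le C\sqrt{m\log n}.$$

Since $\widehat Z(Q)=0$, Lemma 2.6 provides a flow with divergence $\widehat Z(v)$ and

$$|\Phi_F|\le C\sqrt{m\log n}+C\,\mathbb 1_{\{p=2\}}\sqrt m\,(\theta\log n)^{3/4}.$$

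On the other hand, Lemma 2.5 gives, for both signs,

$$\max_{\mathcal U}\pm\widehat Z(w_{F,u})\ge c\sqrt{\kappa m}\,(\log n)^{3/4}-2\delta.$$

For large $n$ this exceeds $|\Phi_F|$, provided $c_1$ is small when $p=2$. So for each $F$ there is $u\in\mathcal U$ such that $-\Phi_F$ lies between $0$ and $\widehat Z(w_{F,u})$.

The function $t\mapsto\widehat Z(w_{F,tu})$ has one-sided limits, and these differ from its value by at most $C\,\Omega(\Sigma_t)$, where $\Sigma_t=\{z=tu(y),\,u(y)\ne0\}$. For fixed $F$ and $u$ the sets $\Sigma_t$ are disjoint and Lebesgue null. Each $\omega_i$ charges countably many of them, and by independence no other observation charges these, almost surely. As there are finitely many pairs $(F,u)$, almost surely $\Omega(\Sigma_t)\le M$ for all $F,u,t$.

The jumps are therefore bounded, and some rational $t$ satisfies $|\widehat Z(w_{F,tu})+\Phi_F|\le C$. Bending every face in this way cancels the divergence up to a bounded error. Hence $\max_{I\in\Pi_n}|\widehat Z(I)|\le C$.

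Finally, let $s\in I\in\Pi_n$ with $I\subset Q$. Then

$$\varphi_{n,\Pi_n}(s)-\varphi(s)=\frac{\widehat Z(I)}{\Xi(I)}+\frac1{\Xi(I)}\int_I\big(a_Q-\varphi(s)\big)\,d\Xi.$$

By (4) and (5) this is at most $C(h+U_Q)$ in absolute value, and $\mathrm EU_Q^2\le C/(mL^p)\le Ch^2$. Outside our event, **(A2)** gives $\varphi_{n,\Pi_n}\le Cn$, which contributes at most $Cn^{-2}$. ∎

For the lower bounds we suppose that **$\varphi$ is not constant**. Constants may now also depend on $\varphi$, $\alpha$ and $K$. Fix a cube $Q_0\subset B$ on which some partial derivative of $\varphi$ is bounded away from zero. For $I\in\Pi$ put $e_I=\sup_I|\varphi_{n,\Pi}-\varphi|$. By **(A2)**, $Z(I)=\int_I(\varphi_{n,\Pi}-\varphi)\,d\Xi$ for every cell of positive volume, so

$$|Z(I)|\le e_I\,\Xi(I).\tag{6}$$

**Lemma 3.2.** *Every $\Pi\in\mathcal P(K)$ satisfies $R_n(\Pi)\ge ch^2$ and $R_n(\Pi)\ge ch^p\sum_Ie_I^2$.*

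**Proof:** Integrate first in the direction of the non-vanishing derivative. In each cell, the points of $Q_0$ where $|\varphi_{n,\Pi}-\varphi|\le t$ have measure at most $Ch^{p-1}t$. Summing over the cells gives $Ct/h$, which is at most $\lambda(Q_0)/2$ for $t=ch$. This proves the first inequality. The second follows from it, since $e_I\le|\varphi_{n,\Pi}(s)-\varphi(s)|+Ch$ for $s\in I$. ∎

**Theorem 3.3.** *If $\varphi$ is not constant, $\xi=\lambda$ and $\eta$ is integer valued, then almost surely every $\Pi\in\mathcal P(K)$ satisfies*
$$R_n(\Pi)\ge c\big(h^2+(1+nh^p)^{-2}\big)\ge c'n^{-2/(p+1)}.$$

**Proof:** With $m=nh^p$, the histogram takes values in $m^{-1}\mathbb Z$. For $t\le1$, the points of $Q_0$ where $\varphi$ is within $t$ of this lattice have measure at most $C(1+m)t$. Taking $t=c/(1+m)$ gives $R_n(\Pi)\ge c(1+m)^{-2}$. Combine this with Lemma 3.2 and minimize over $h$. ∎

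The two remaining lower bounds come from regions in which no admissible partition can cancel the noise. The following lemma adds up their contributions.

**Lemma 3.4.** *Let $r>0$, $m=nr^p$ and $L\ge1$. Let $\mathcal F\subset\mathcal P(K)$ be a family of partitions with $r/2<h\le r$. Suppose there are $N\ge c(Lr)^{-p}$ disjoint cubes $Q\subset B$ and random variables $T_Q\ge0$, functions of the sample, such that:*

*(i) $T_Q\le\sum_{I\in\Pi,\,I\subset Q}|Z(I)|$ for every $\Pi\in\mathcal F$;*

*(ii) replacing $(\xi_i,\eta_i)$ by $(\xi_i',\eta_i')$ changes $T_Q$ by at most $C(\omega_i+\omega_i')(Q)$;*

*(iii) $\mathrm P(T_Q\ge\sqrt m)\ge c$.*

*Then $\inf_{\mathcal F}R_n\ge c'/(mL^{3p})$ outside an event of probability at most $\exp(-c'r^{-p}L^{-2p})$.*

**Proof:** Put $V_Q=\min\{1,T_Q/\sqrt m\}$. The sum $\sum V_Q$ has mean at least $cN$, and replacing one observation changes it by at most $C/\sqrt m$. By the bounded differences inequality, it is at least $cN/2$ except with probability $\exp(-c'N^2m/n)$, which is bounded as stated.

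At most $MN/C'$ cubes have $\Xi(Q)>C'n/N$. For large $C'$, the other cubes still satisfy $\sum V_Q\ge cN/4$. For each of them, (i) and (6) give

$$\sum_{I\subset Q}e_I^2\ge c\,V_Q^2\,m\,N^2/n^2.$$

By the Cauchy–Schwarz inequality and Lemma 3.2, $R_n(\Pi)\ge cr^pN^3m/n^2=c(Nr^p)^3/m$. ∎

The extrema $T_Q$ below are taken over families with Borel parametrizations, so they are measurable for the completed probability.

**Theorem 3.5.** *Assume* **(A1)**–**(A3)**, *with $\varphi$ not constant, and let $p\ge1$, $\alpha>p-1$ and $K\ge1$. There are $m_0,c>0$ such that, for large $n$, outside an event of probability at most $\exp(-cn^{p/(p+2)})$,*
$$R_n(\Pi)\ge cn^{-2/(p+2)}\qquad\text{for all }\Pi\in\mathcal P(\alpha,K)\text{ with }nh^p\ge m_0.$$

**Proof:** Lemma 3.2 covers $h>n^{-1/(p+2)}$. Fix a dyadic number $r\le2n^{-1/(p+2)}$ with $m=nr^p\ge m_0$, and consider the partitions with $r/2<h\le r$.

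Take at least $cr^{-p}$ disjoint cubes $Q$ of side $3Kr$ and center $x_Q$. Let $\mathcal A_Q$ consist of the sets $Q\cap(x_Q+rA)$ of volume at least $(r/2)^p$, where $A$ is a Boolean combination of at most $K$ subgraphs with $\|u\|_\alpha\le K'$. For a suitable $K'=K'(p,\alpha,K)$, the cell containing $x_Q$ always belongs to $\mathcal A_Q$. So

$$T_Q=\inf_{I\in\mathcal A_Q}Z(I)^+$$

satisfies (i) and (ii) of Lemma 3.4. We verify (iii) by a change of measure.

Fix $\beta$ with $(p-1)/\alpha<\beta<1$. On a bounded cube of $\mathbb R^{p-1}$, a Hölder ball of order $\alpha$ has uniform $\varepsilon$-entropy at most $C\varepsilon^{-\beta}$ for $\varepsilon\le1$ ([17], Theorem 2.7.1; the case $p=1$ is immediate). Approximating each graph within a multiple of $\varepsilon^2$, we cover $\mathcal A_Q$ by $\exp(C\varepsilon^{-2\beta})$ brackets

$$I^-\subset I\subset I^+\subset Q,\qquad\lambda(I^+\setminus I^-)\le\varepsilon^2r^p.$$

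Let $\mathrm P'$ be any law for $(\xi,\eta)$ with density at most $2$ with respect to the true law. The functionals $\eta(I)$ and $(\varphi\xi)(I)$ increase with $I$. By (1), they have brackets of $L^2(\mathrm P')$-size $C\varepsilon r^{p/2}$ and envelopes of norm at most $Cr^{p/2}$.

The bracketing maximal inequality ([17], Theorem 2.14.2) bounds the expected supremum of the centered sums by $C\sqrt n\int\sqrt{1+\log N_{[\,]}(x)}\,dx$, where $N_{[\,]}(x)$ is the number of brackets of size $x$ and the integral runs up to the norm of the envelope. Hence

$$\mathrm E'\sup_{\mathcal A_Q}|Z(I)-\mathrm E'Z(I)|\le C\sqrt m\int_0^1\varepsilon^{-\beta}d\varepsilon=C_2\sqrt m,\tag{7}$$

with $C_2$ independent of $\mathrm P'$.

Now let $\mathrm P'$ have density $1+\Theta\zeta(Q)/\sqrt m$. This density has mean one, and lies in $[0,2]$ if $m_0\ge\Theta^2M^4$. By **(A3)**, for large $n$ and every $I\in\mathcal A_Q$,

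$$\mathrm E'Z(I)=\frac{n\Theta}{\sqrt m}\,\mathrm E[\zeta(I)\zeta(Q)]\ge\frac{n\Theta}{\sqrt m}\,\lambda(I)\big(M^{-1}-M\lambda(Q)\big)\ge c\,\Theta\sqrt m.$$

Fix $\Theta$ with $c\,\Theta\ge2C_2+1$. By (7) and Markov's inequality, a sample from $\mathrm P'$ satisfies $T_Q\ge\sqrt m$ with probability at least $\frac12$. The Cauchy–Schwarz inequality then gives

$$\frac14\le\mathrm P(T_Q\ge\sqrt m)\Big(1+\frac{\Theta^2}m\mathrm E[\zeta(Q)^2]\Big)^n\le\mathrm P(T_Q\ge\sqrt m)\,e^{C\Theta^2},$$

which is (iii).

Lemma 3.4 with $L=1$ yields $R_n(\Pi)\ge c/m\ge c'n^{-2/(p+2)}$, except with probability $\exp(-cr^{-p})$. Sum these probabilities over the dyadic values of $r$. ∎

The restriction $nh^p\ge m_0$ is weaker than the condition $nh_n^p\to\infty$ of [12]. We next show that the exceptional exponent in Theorem 3.1 has the correct dependence on $\kappa$.

**Theorem 3.6.** *Assume* **(A1)**–**(A3)**, *with $\varphi$ not constant and $p=2$. There are $\kappa_0,C_1>0$, depending only on $M$, with the following property. For $0<\kappa\le\kappa_0$ there are $m_0,c>0$ such that, with probability tending to one,*
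$$R_n(\Pi)\ge c\,n^{-1/2-C_1\kappa^{2/3}}\qquad\text{for all }\Pi\in\mathcal G(1,\kappa)\text{ with }nh^2\ge m_0.$$

**Proof:** Take $\kappa_0\le1$. By Lemma 3.2 we may suppose $h\le n^{-1/4}$, so that $m_0\le m=nh^2\le\sqrt n$. Fix $h$. For an interior face $F$, let $S_F$ be the supremum of $|Z(w_{F,u})|$ over the admissible profiles, which are $\kappa$-Lipschitz.

Divide the strip $0\le y<1$, $-\kappa\le z<\kappa$ into $r\times r$ pixels, with $r=\lceil\sqrt{\kappa m/\log m}\,\rceil$. Then $q=2\kappa m/r^2\le2\log m$. Over two adjacent columns, a profile varies by at most the height of one pixel. So the part of the strip below its graph consists of a union $A$ of pixels with $|\partial A|\le Cr$, together with a subset of at most $Cr$ further pixels. Lemma 2.4(a) with $t=\log m$ gives, with probability at least $1-C/m$,

$$S_F\le Cr(\log m)^{5/4}\le C_3\sqrt{\kappa m}\,(\log m)^{3/4}.\tag{8}$$

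Here $C_3$ depends only on $M$, once $m_0$ is large in terms of $\kappa$.

Put $L=\lceil m^{a\kappa^{2/3}}\rceil$, where $a=a(M)$ is large and $\kappa_0$ is chosen so that $a\kappa_0^{2/3}\le1/20$. Take at least $c(Lh)^{-2}$ disjoint squares $Q$, each made of $(L+2)^2$ grid squares. With $A$ ranging over the non-empty unions of the inner $L^2$ squares, define

$$T_Q=\max_A\Big(Z(A)-\sum_{F\in\partial A}S_F\Big)^+.$$

If $I_v$ is the cell obtained by bending the square $v$, then

$$\sum_{v\subset A}Z(I_v)=Z(A)+\sum_{F\in\partial A}\pm Z(w_{F,u_F}).$$

This proves (i) of Lemma 3.4. Condition (ii) holds because the zones of the faces are disjoint.

By Lemma 2.4(b), with probability at least $3/4$ some $A$ satisfies

$$Z(A)\ge c\,a^{3/4}\sqrt{\kappa m}\,(\log m)^{3/4}\,|\partial A|,$$

with $c$ depending only on $M$. The probability that (8) fails for some face of the inner squares is at most $CL^2/m\le1/4$. Choosing $ca^{3/4}\ge C_3+1$, and then $m_0$ large, gives $\mathrm P(T_Q\ge\sqrt m)\ge1/2$.

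Lemma 3.4 now gives

$$R_n(\Pi)\ge\frac c{mL^6}\ge c'n^{-1/2-3a\kappa^{2/3}},$$

except with probability $\exp(-ch^{-2}L^{-4})\le\exp(-c'n^{2/5})$. There are at most $\sqrt n$ values of $h$ to consider. ∎

For a family $\mathcal F$ of partitions, let $\mathcal R_n(\mathcal F)$ be the infimum of $\mathrm ER_n(\Pi_n)$ over all measurable data dependent choices $\Pi_n\in\mathcal F$.

**Corollary 3.7.** *Let $\xi=\lambda$ and $\eta=\delta_X$, where the density $\varphi$ of $X$ is positive, non-constant and of class $C^2$ on $[0,1]^p$. For every sufficiently large $K$,*
$$\mathcal R_n(\mathcal P(\alpha,K))\asymp\begin{cases}n^{-2/(p+2)},&\alpha>p-1,\\ n^{-2/(p+1)},&0<\alpha\le p-1.\end{cases}$$
*For $p=2$, small $\kappa>0$ and large $n$,*
$$c\,n^{-1/2-C_1\kappa^{2/3}}\le\mathcal R_n(\mathcal G(1,\kappa))\le C\,n^{-1/2-c_1\kappa^{2/3}}.$$

**Proof:** The assumptions hold with $\sigma^2=\varphi$ and $\gamma=-\varphi\otimes\varphi$. The flat grid has error $O(h^2+1/(nh^p))$, and so attains $n^{-2/(p+2)}$. By Theorem 3.3, partitions with $nh^p<m_0$ have error bounded away from zero. The rest follows from Theorems 3.1, 3.3, 3.5 and 3.6. ∎

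We close by examining the assumptions for other models considered in [12], taking **(A1)** for granted.

1. In regression, $\xi=\delta_X$ and $\eta=Y\delta_X$. Here $\gamma=0$ and $\sigma^2(s)=f(s)\,\mathrm{Var}(Y|X=s)$. The assumptions hold if $Y$ is non-negative and bounded, with conditional variance bounded away from zero.

2. In thinning, each point $X_i$ of $\xi$ is kept with probability $\varphi(X_i)$, independently given $\xi$. Here $\gamma=0$ and $\sigma^2=f\varphi(1-\varphi)$, whatever the dependence between the points. The assumptions hold if the number of points is bounded and $\varphi$ stays away from $0$ and $1$.

3. Poisson processes have unbounded total mass, so they are not covered by **(A2)**.

In the first two cases, for non-constant $\varphi$, large $K$ and $nh^p\ge m_0$, the rate $n^{-2/(p+2)}$ can thus be improved within $\mathcal P(\alpha,K)$ exactly when $\alpha\le p-1$. The optimality of the improved rate $n^{-2/(p+1)}$ has been proved only in the setting of Theorem 3.3, and we do not claim it for these two models.
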